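\documentclass[fleqn,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{e}}

\title{A shift from three traces and the worst-case number of iterations of the dqds algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The dqds algorithm computes the singular values of an $N\times N$ bidiagonal matrix, taking its shifts from lower bounds of the minimal singular value.
For a deflation tolerance $\eps\le 1/N$, a preceding work guarantees $O(N\log(1/\eps))$ iterations, as for bisection.
We give a closed-form shift built from three traces of inverse powers.
With a variant of $d$-deflation, it needs $O(N\log\log(3/\eps))$ iterations in total, each of linear cost, however the singular values are clustered.
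The estimate persists in floating-point arithmetic with $\eps$ equal to the unit roundoff $u$, provided that $N^2u\log\log(1/u)$ is small and no overflow or underflow occurs.
In exact arithmetic, for $N\ge 2M+2$ and $\eps\le(10N)^{-4}$, we also determine the best worst-case count of this algorithm over all guaranteed lower bounds computed from the first $M$ traces of the current matrix.
Its order is $N\log(1/\eps)$ for $M\le2$ and $N(1+\log\log(1/\eps)/\log M)$ for $M\ge3$.

\section{Introduction}\label{Intro}

The dqds algorithm of Fernando and Parlett \cite{FP94} is the standard method for computing all singular values of an upper bidiagonal matrix $B$ to high relative accuracy.
One iteration subtracts a shift from the eigenvalues of $BB^\top$ at linear cost.
The shift has to stay below $\sigma_{\min}(B)^2$, and the speed of the algorithm depends on how close to this value it can safely be placed.

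One source of safe shifts is the sequence of traces
\[
 J_k=\mathrm{Tr}\bigl((BB^\top)^{-k}\bigr),\qquad k=1,2,\dots .
\]
Von Matt \cite{vonMatt97} used the Newton and Laguerre bounds, which depend on $J_1$ and $J_2$.
Kimura, Yamashita and Nakamura \cite{KYN11} studied the generalized Newton bounds
\[
 \theta_M=J_M^{-1/(2M)}<\sigma_{\min}(B).
\]
Yamashita, Kimura and Yamamoto \cite{YKY15}, whose paper is our starting point, obtained $J_1,\dots,J_M$ for a matrix of order $N$ in $O(M^2N)$ operations without subtraction; see also \cite{Yamashita14}.
Yamamoto \cite{Yamamoto17} then proved that no bound computed from $J_1$ and $J_2$ is sharper than Laguerre's.
These works leave open how many iterations the higher traces can save.

Two kinds of convergence results are available for dqds.
Superlinear, and even cubic, asymptotic rates are known for several shifts \cite{AMMS10}, but the onset of such a rate depends on the gaps between the singular values.
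A bound for all matrices was proved by Li, Gu and Parlett \cite{LGP14}.
With their $d$-deflation and a tolerance $\eps$, each singular value takes $O(\log(N/\eps))$ iterations, and the total is $O(N\log(N/\eps))$.
This is the rate of bisection, and it is the best worst-case bound for dqds known to us.

In this paper we show that one more trace replaces the logarithm by a double logarithm.
Put $c=J_2/J_1$ and $V=J_3-J_2^2/J_1$.
The shift is
\begin{equation}\label{rho3}
 \rho_3=\frac{1}{\min\bigl\{J_3^{1/3},\ c+(V/c)^{1/2},\ c+V^{1/3}\bigr\}} .
\end{equation}
We use it in Algorithm \ref{AlgMain} below, which is dqds with a variant of $d$-deflation.
For this algorithm we prove the following.
\begin{itemize}
\item For every positive bidiagonal matrix and every $\eps\le1/N$, the shift (\ref{rho3}) gives all singular values with relative error at most $N\eps$ in $O(N\log\log(3/\eps))$ iterations in total. No transform is rejected (Theorem \ref{ThUpper}).
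\item The same count holds in floating-point arithmetic with $\eps$ equal to the unit roundoff $u$, once a safety margin is included. We assume that $N^2u\log\log(1/u)$ is small and that there is no overflow or underflow. The relative errors are at most of the order of this quantity (Theorem \ref{ThFloat}).
\item Let $N\ge2M+2$ and $\eps\le(10N)^{-4}$, and consider all safe shifts determined by the order and the first $M$ traces of the current matrix. The best worst-case count has order $N\log(1/\eps)$ if $M\le2$, and $N(1+\log\log(1/\eps)/\log M)$ if $M\ge3$. For the shift $\theta_M^2$ the order is $N\log(1/\eps)/\log(M+1)$ (Theorems \ref{ThUpper} and \ref{ThLower}).
\item Formula (\ref{rho3}) contains one subtraction and a minimum. Every fixed safe formula without subtraction or comparison needs $\Omega(\log(1/\eps))$ iterations on some matrix, with a constant depending on the formula (Theorem \ref{ThSF}).
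\end{itemize}

The ingredients of (\ref{rho3}) are classical.
The number $1/c$ is Schr\"oder's correction \cite{Schroeder70}, which converges quadratically at multiple roots but here overshoots $\sigma_{\min}(B)^2$.
We make it safe by bounding the mass of an atom in terms of moments, as in the Chebyshev--Markov--Stieltjes inequalities \cite{Akhiezer65}.
High power sums have also been used to approximate an extreme root of a real-rooted polynomial \cite{LV16,AOSS18}, and a doubly logarithmic dependence on the accuracy is known for polynomial root finding in exact arithmetic by other methods \cite{Renegar87}.
The main new step is the count of iterations.
It has to be amortized over the spectrum, because for any fixed number of traces the first singular value alone can take $\Omega(\log(1/\eps))$ iterations (Remark \ref{RmkFirst}).
We show that a step which makes little progress on the current singular value separates the later ones.

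Section \ref{Derivation} derives the algorithm and the shifts.
Section \ref{Cost} bounds their cost, and Section \ref{Other} gives the lower bounds.
Section \ref{Implementation} treats an implementation in floating-point arithmetic.
Section \ref{Concl} contains closing comments.

\section{Derivation of the algorithm and the shifts}\label{Derivation}

A \emph{positive array} $(q,e)$ of order $n$ consists of positive numbers $q_1,\dots,q_n$ and $e_1,\dots,e_{n-1}$.
It represents the upper bidiagonal matrix $B$ with diagonal entries $\sqrt{q_i}$ and superdiagonal entries $\sqrt{e_i}$.
The singular value problem for bidiagonal matrices reduces to this case \cite{FP94}.
The eigenvalues of $BB^\top$ are simple.
We call them the eigenvalues of the array and write
\[
 0<\mu_1<\dots<\mu_n,\qquad x_i=1/\mu_i,\qquad J_k=\sum_{i=1}^n x_i^k .
\]
Conversely, any $n$ distinct positive numbers are the eigenvalues of a positive array: take the Cholesky factor of a Jacobi matrix with this spectrum.
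The input array has order $N\ge2$ and eigenvalues $\lambda_1<\dots<\lambda_N$, which are the squared singular values to be computed.
Logarithms are natural, with base $\E$.

\subsection{The transform and the deflation}

For $s\ge0$ define $(\hat q,\hat e)=T_s(q,e)$ by
\begin{equation}\label{transform}
\begin{aligned}
 &d_1=\max\{q_1-s,0\},\\
 &\hat q_i=d_i+e_i,\quad t_i=q_{i+1}/\hat q_i,\quad \hat e_i=e_it_i, && i=1,\dots,n-1,\\
 &d_{i+1}=\max\{d_it_i-s,0\}, && i=1,\dots,n-1,\\
 &\hat q_n=d_n .
\end{aligned}
\end{equation}
Without the maxima this is the dqds transform.
Setting a negligible $d_i$ to zero, and completing the deflation by a transform with zero shift, is the idea of $d$-deflation \cite[Section 4.1]{LGP14}.
In our variant, $d_i$ is set to zero when a negligible shift would make it negative.

\begin{lem}\label{LemT}
Let $(q,e)$ be a positive array of order $n\ge2$.
\begin{itemize}
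\item[(a)] If $s<\mu_1$, then $T_s(q,e)$ is positive and has the eigenvalues $\mu_i-s$.
\item[(b)] If $s\ge\mu_1$, then $\hat q_n=0$. The array $T_0(\hat q,\hat e)$ consists of a positive array of order $n-1$ followed by two zeros. The eigenvalues $\mu_2'<\dots<\mu_n'$ of this smaller array satisfy $\mu_i-s\le\mu_i'\le\mu_i$.
\end{itemize}
\end{lem}

\begin{proof}
For $i<n$ we have $\hat q_i\ge e_i>0$ and $\hat e_i>0$.
Let $g_i\in[0,s]$ be the amount actually subtracted in forming $d_i$, and let $G=\mathrm{diag}(g_i)$.
With $\hat e_0=e_n=0$, formula (\ref{transform}) gives $\hat q_i\hat e_i=e_iq_{i+1}$ and $\hat q_i+\hat e_{i-1}=q_i+e_i-g_i$.
Thus
\[
 \hat B^\top\hat B=BB^\top-G .
\]
If $d_n>0$, then all $d_i$ are positive, so $G=sI$, $\hat B$ is nonsingular and $s<\mu_1$.
If $d_n=0$, then $BB^\top-G$ is singular, so $s\ge\mu_1$.
This proves (a) and the first claim of (b).

When $T_0$ is applied to $(\hat q,\hat e)$ with $\hat q_n=0$, the last entries $\check e_{n-1},\check q_n$ of the result vanish, the others are positive, and $\check B^\top\check B=\hat B\hat B^\top$.
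The smaller array therefore has the nonzero eigenvalues of $BB^\top-G$.
Weyl's inequalities finish the proof.
\end{proof}

A \emph{shift rule} assigns to every positive array of order $n\ge2$ a number $\rho$ with $0<\rho<\mu_1$.
It is an \emph{$M$-trace rule} if it depends on the array only through $n,J_1,\dots,J_M$.
An \emph{iteration} is one pass through the loop of Algorithm \ref{AlgMain}.
It contains one transform, or two if it deflates.

\begin{algorithm}
\caption{The dqds algorithm with a shift rule $\rho$ and a tolerance $\eps$}\label{AlgMain}
\begin{algorithmic}[1]
\STATE $S\gets0$, \ $n\gets N$
\WHILE{$n\ge2$}
 \STATE $s\gets\max\{\rho(q,e),\ \eps S\}$
 \STATE $(q,e)\gets T_s(q,e)$
 \IF{$q_n>0$}
  \STATE $S\gets S+s$
 \ELSE
  \STATE $\hat\lambda_{N-n+1}\gets S$
  \STATE $(q,e)\gets T_0(q,e)$, \ discard $e_{n-1}$ and $q_n$, \ $n\gets n-1$
 \ENDIF
\ENDWHILE
\STATE $\hat\lambda_N\gets S+q_1$
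\end{algorithmic}
\end{algorithm}

Since $\rho<\mu_1$, a deflation occurs only with $s=\eps S\ge\mu_1$.
Follow the eigenvalue $\mu$ which starts as $\lambda_j$.
The sum $S+\mu$ is unchanged by an iteration that does not deflate.
It decreases by at most $\eps S\le\eps\hat\lambda_j$ in each of the first $j-1$ deflations.
Hence, for every rule,
\begin{equation}\label{accuracy}
 \hat\lambda_j\le\lambda_j\le(1+j\eps)\hat\lambda_j,\qquad j=1,\dots,N .
\end{equation}

\subsection{The shifts}

Let $M\ge3$ and $p=M-2$.
Give the point $x_i$ the mass $x_i^p$.
The mean and the central second moment are
\begin{equation}\label{cV}
 c=\frac{J_{p+1}}{J_p},\qquad V=\sum_{i=1}^n x_i^p(x_i-c)^2=J_M-\frac{J_{p+1}^2}{J_p}.
\end{equation}
Choose $D>0$, as a function of $c$ and $V$, such that
\begin{equation}\label{defD}
 V\le(c+D)^pD^2\le2V,
\end{equation}
and put
\[
 \rho_M=1/\min\{J_M^{1/M},\ c+D\}.
\]
For $M=3$ we take $D=\min\{(V/c)^{1/2},V^{1/3}\}$.
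Then $cD^2$ and $D^3$ are at most $V$ and one of them equals $V$, so (\ref{defD}) holds and we obtain (\ref{rho3}).

We call a shift $s<\mu_1$ \emph{efficient} if
\begin{equation}\label{efficient}
 s^MJ_M\ge\tfrac12\qquad\text{and}\qquad(1-cs)^2\le4Vs^M .
\end{equation}

\begin{lem}\label{LemRho}
For $n\ge2$ we have $\rho_M<\mu_1$, and every $s\in[\rho_M,\mu_1)$ is efficient.
\end{lem}

\begin{proof}
We have $J_M>x_1^M$.
Since $x_n<c<x_1$, we also have $V>x_1^p(x_1-c)^2$.
The function $X^p(X-c)^2$ increases for $X\ge c$, so (\ref{defD}) gives $c+D>x_1$.
Thus $\rho_M<\mu_1$.
If $\rho_M\le s<\mu_1$, then $s^MJ_M\ge1$ and $X=1/s$ lies in $(c,c+D]$.
Hence $X^p(X-c)^2\le2V$, which means $(1-cs)^2\le2Vs^M$.
\end{proof}

For a shift $s<\mu_1$ we write throughout
\[
 z_i=s/\mu_i,\qquad w_i=1-z_i,
\]
so that the shift multiplies $\mu_i$ by $w_i$, and $0<w_1\le\dots\le w_n<1$.

\begin{lem}\label{LemQuad}
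If $s$ is efficient, then $\sum_{i=1}^nz_i^p(1-tw_i)^2\ge1/6$ for every real $t$.
\end{lem}

\begin{proof}
With the masses $z_i^p$, the numbers $w_i$ have total mass $s^pJ_p\ge s^MJ_M\ge1/2$, mean $1-cs$ and central second moment $Vs^M$.
Put $r=t(1-cs)$.
The sum equals
\[
 s^pJ_p(1-r)^2+t^2Vs^M\ge\tfrac12(1-r)^2+\tfrac14r^2\ge\tfrac16 .\qedhere
\]
\end{proof}

Thus the factors $w_i$ of an efficient shift cannot be nearly equal.
In the next section we turn this into a gain in the separation of the eigenvalues.

\section{Computational cost with the new shifts}\label{Cost}

\subsection{An inequality for tail sums}

\begin{lem}\label{LemKey}
Let $p\ge1$ and $L\ge1$.
Let $m_1,\dots,m_{n+1}\in(0,1]$ have sum at most $L$, and let $0<w_1\le\dots\le w_{n+1}$.
Put
\[
 Z_j=\sum_{i\ge j}m_i,\quad Z_j'=\sum_{i\ge j}m_iw_i^{-p},\quad
 l_j=\log\frac{Z_j}{Z_{j+1}},\quad l_j'=\log\frac{Z_j'}{Z_{j+1}'} .
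\]
If $\sum_im_i(1-tw_i)^2\ge1/6$ for every real $t$, then
\[
 \prod_{j=1}^n\frac{1+Ll_j'}{1+Ll_j}\ge1+\frac p{18}.
\]
\end{lem}

\begin{proof}
Let $h_j=(Z_j/Z_j')^{1/p}$.
The number $h_j^{-p}$ is a weighted mean of $w_j^{-p}\ge\dots\ge w_{n+1}^{-p}$.
Hence
\[
 w_j\le h_j\le h_{j+1},\qquad p\log(h_{j+1}/h_j)=l_j'-l_j,\qquad j=1,\dots,n,
\]
and $h_{n+1}=w_{n+1}$.
Put
\[
 \beta_j=\frac{l_j'-l_j}{p\,(l_j+1/L)}\ge0,\qquad b=\sum_{j=1}^n\beta_j .
\]
The product in the lemma is $\prod_j(1+p\beta_j)\ge1+pb$.
It suffices to show $b\ge1/18$, and we may assume $b\le1/2$.
We use the hypothesis with $t=1/h_1$ and split the sum in two.

First consider the indices with $w_k\ge h_1$.
Since $\sum_j2\beta_j\le1$, convexity of the exponential function gives
\[
 \frac{w_k}{h_1}-1\le\frac{h_k}{h_1}-1
 =\exp\Bigl(\sum_{j<k}2\beta_j\,\frac{l_j+1/L}{2}\Bigr)-1
 \le\sum_{j<k}2\beta_j\bigl(\E^{(l_j+1/L)/2}-1\bigr).
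\]
In the norm $\|v\|^2=\sum_km_kv_k^2$, the indicator of $\{k:k>j\}$ has norm $\sqrt{Z_{j+1}}$.
Moreover,
\begin{align*}
 \bigl(\E^{(l_j+1/L)/2}-1\bigr)\sqrt{Z_{j+1}}
 &=\bigl(\sqrt{Z_j}-\sqrt{Z_{j+1}}\bigr)+\bigl(\E^{1/(2L)}-1\bigr)\sqrt{Z_j}\\
 &\le\sqrt{m_j}+L^{-1/2}\le2 .
\end{align*}
The triangle inequality yields
\begin{equation}\label{pospart}
 \sum_{k:\,w_k\ge h_1}m_k(1-w_k/h_1)^2\le(4b)^2 .
\end{equation}

Next let $w_k<h_1$, so that $k\le n$.
As $(1-\E^{-l})/l$ decreases in $l$,
\[
 \Bigl(\frac{h_k}{w_k}\Bigr)^p=\frac{m_kw_k^{-p}/Z_k'}{m_k/Z_k}
 =\frac{1-\E^{-l_k'}}{1-\E^{-l_k}}\le\frac{l_k'}{l_k}.
\]
Therefore
\[
 \Bigl(1-\frac{w_k}{h_1}\Bigr)^2\le1-\frac{w_k}{h_k}\le\log\frac{h_k}{w_k}
 \le\frac{l_k'-l_k}{p\,l_k}=\beta_k\Bigl(1+\frac1{Ll_k}\Bigr).
\]
We have $m_k\le1$ and $m_k=Z_k(1-\E^{-l_k})\le Ll_k$, so
\begin{equation}\label{negpart}
 \sum_{k:\,w_k<h_1}m_k(1-w_k/h_1)^2\le2b .
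\end{equation}
Adding (\ref{pospart}) and (\ref{negpart}) gives $16b^2+2b\ge1/6$, which forces $b>1/18$.
\end{proof}

\subsection{The number of iterations}

We count iterations in a setting that also covers rounding errors.
A \emph{state} is a list $(S;\mu_1,\dots,\mu_n)$ with $S\ge0$ and $0<\mu_1\le\dots\le\mu_n$.
An \emph{$\eps$-run} is a finite sequence of states which starts with $S=0$ and $n=N$ and proceeds by the following moves, each of which preserves the order of the $\mu_i$.
\begin{itemize}
\item A \emph{shift} by $s$, where $0<s<\mu_1$ and $s\ge\eps S$, replaces $S$ by $S+s$ and each $\mu_i$ by $\mu_i-s$.
\item A \emph{deletion}, allowed for $n\ge2$, discards $\mu_1$ and decreases each other $\mu_i$ by an amount in $[0,4\eps S]$.
\item A \emph{perturbation of size $\eta$} multiplies each $\mu_i$ by a factor in $[\E^{-\eta},\E^{\eta}]$.
\end{itemize}
Put $L=\log(3/\eps)$.
We call a shift \emph{heavy} if $\sum_i\log(1/w_i)\ge L/8$.
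We shall use the inequality
\begin{equation}\label{harmonic}
 \log\frac1{1-z}\ge\sum_{k=1}^m\frac{z^k}{k}\ge z^m\log(m+1),\qquad0<z<1,\quad m\ge1 .
\end{equation}

\begin{lem}\label{LemCount}
Let $M\ge3$, $N\ge2$ and $0<\eps\le1/N$.
Suppose that every shift of an $\eps$-run is efficient or heavy, and that the sizes of its perturbations add up to at most $1/M$.
Then the number of shifts is at most $CN(1+\log L/\log M)$, where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Note that $L\ge\log6$.
Put $y_i=S/\mu_i$, and let a prime denote the value after a move.
A shift gives $y_i'\ge y_i/w_i$, and a deletion does not decrease any surviving $y_i$.

Call a shift \emph{terminal} if no other shift follows it before the next deletion or the end of the run.
There are at most $N$ terminal shifts.
After any other shift, the next shift is at least $\eps S'$ and less than $\E^{1/3}\mu_1'$.
Thus a nonterminal shift satisfies
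\begin{equation}\label{nonterminal}
 y_i'\le2/\eps,\qquad\log(1+y_i')\le L,\qquad i=1,\dots,n .
\end{equation}

Let $Q=4M^2L^2$.
We \emph{mark} an eigenvalue permanently as soon as $y_i\ge1/(Q\eps)$.
The marked eigenvalues form an initial segment of the list.
Only perturbations can decrease $y_i$, so a marked eigenvalue always has $y_i\ge1/(2Q\eps)$.
We divide the nonterminal shifts into three classes and use one potential for each.

\medskip\noindent\textit{Class 1: heavy shifts.}
Let
\[
 F_1=(N-n)L+\sum_{i=1}^n\min\{\log(1+y_i),L\}\in[0,NL].
\]
Shifts and deletions do not decrease $F_1$, and all perturbations together decrease it by at most $N/3$.
A shift gives $1+y_i'=(1+y_i)/w_i$.
By (\ref{nonterminal}), a nonterminal shift therefore satisfies
\begin{equation}\label{F1gain}
 F_1'-F_1=\sum_i\log(1/w_i).
\end{equation}
So this class has at most $8(NL+N/3)/L\le10N$ members.

\medskip\noindent\textit{Class 2: efficient shifts made while $\mu_1$ is marked.}
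Let $\alpha=1/\log(4Q)<1$ and
\[
 F_2=(N-n)+\sum_{i=1}^n\min\{(\eps y_i/2)^\alpha,1\}\in[0,N].
\]
Again only perturbations decrease $F_2$, by at most $N/3$ in total.
In this class $s<\mu_1\le2Q\eps S$, so $\eps y_i/2\ge z_i/(4Q)$.
By (\ref{nonterminal}), (\ref{harmonic}) and (\ref{efficient}),
\begin{align*}
 F_2'-F_2&\ge\sum_i\Bigl(\frac{z_i}{4Q}\Bigr)^\alpha(w_i^{-\alpha}-1)
 \ge\frac\alpha\E\sum_iz_i\log\frac1{w_i}\\
 &\ge\frac{\alpha\log M}{\E}\sum_iz_i^M\ge\frac{\alpha\log M}{2\E}.
\end{align*}
So this class has at most $4\E N\log(4Q)/\log M$ members.

\medskip\noindent\textit{Class 3: efficient shifts which are not heavy and are made while no eigenvalue in the list is marked.}
Define
\[
 r_j=\frac{y_j^p}{1+\sum_{i>j}y_i^p},\qquad
 \ell_j=\log(1+r_j)=\log\frac{1+\sum_{i\ge j}y_i^p}{1+\sum_{i>j}y_i^p}.
\]
Let $F_3$ be the sum of $N$ terms: $\log(1+L\ell_j)$ for each unmarked eigenvalue in the list, and $\Lambda=\log(1+pL^2)$ for each marked or discarded one.
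Since $\ell_j\le p\log(1+y_j)$,
\begin{equation}\label{cap}
 \log(1+y_j)\le L\quad\text{implies}\quad\log(1+L\ell_j)\le\Lambda .
\end{equation}
This applies to every unmarked eigenvalue.
Thus $0\le F_3\le N\Lambda$, and a term does not decrease in the move in which its eigenvalue is marked or discarded.

We bound the losses of the other terms.
By concavity, $r_j'\ge\vartheta r_j$ with $0<\vartheta\le1$ implies $\ell_j'\ge\vartheta\ell_j$.
A shift causes no loss, because it increases no term of
\begin{equation}\label{recip}
 1/r_j=(\mu_j/S)^p+\sum_{i>j}(\mu_j/\mu_i)^p ,
\end{equation}
where the value is $\infty$ for $S=0$.
A perturbation of size $\eta$ gives $r_j'\ge\E^{-2p\eta}r_j$ and costs each term at most $2p\eta$.
All perturbations together cost at most $2pN/M\le2N$.

In a deletion, an unmarked eigenvalue has $\mu_i>Q\eps S$, so $(1-4/Q)\mu_i\le\mu_i'\le\mu_i$.
If $\mu_j$ is unmarked, so are all later eigenvalues, and $r_j'\ge(1-4p/Q)r_j$.
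The sum of the $\ell_j$ over the unmarked eigenvalues telescopes, and it is at most $\log(1+N\eps^{-p})\le(p+1)L$.
Hence the deletion costs at most
\[
 L\cdot\frac{4p}{Q}\cdot(p+1)L\le1 .
\]
The total loss of $F_3$ during the run is thus at most $3N$.

Now consider a shift of class 3.
Apply Lemma \ref{LemKey} with
\[
 m_i=z_i^p\quad(i\le n),\qquad m_{n+1}=\Bigl(\frac{s}{S+s}\Bigr)^p,\qquad w_{n+1}=1 .
\]
The shift is not heavy, so $\sum_im_i\le1+\sum_iz_i\le1+L/8\le L$.
The quadratic hypothesis holds by Lemma \ref{LemQuad}, since the added term is nonnegative.
We have $m_iw_i^{-p}/m_{n+1}=(y_i')^p$, so $l_j'=\ell_j'$.
Also $m_i/m_{n+1}=((S+s)/\mu_i)^p$.
Thus $l_j$ is obtained from $\ell_j$ by increasing $S$ alone, and $l_j\ge\ell_j$ by (\ref{recip}).
Therefore
\[
 \sum_j\log(1+L\ell_j')-\sum_j\log(1+L\ell_j)\ge\log(1+p/18).
\]
By (\ref{nonterminal}) and (\ref{cap}), new marks can only add to this gain.
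So this class has at most $N(\Lambda+3)/\log(1+p/18)$ members.

\medskip
Finally, $\log(4Q)$ and $\Lambda+3$ are $O(\log M+\log L)$, and $\log(1+p/18)\ge\frac1{18}\log(M-1)$.
Adding the counts proves the lemma.
\end{proof}

We arrive at the first main theorem.

\begin{thm}\label{ThUpper}
Let $N\ge2$ and $0<\eps\le1/N$.
Run Algorithm \ref{AlgMain} in exact arithmetic on any positive array of order $N$.
\begin{itemize}
\item[(a)] Let $M\ge3$. With $\rho_M$, or with any shift rule $\rho\ge\rho_M$, the number of iterations is at most
\[
 CN\Bigl(1+\frac{\log\log(3/\eps)}{\log M}\Bigr),
\]
where $C$ is an absolute constant. In particular, (\ref{rho3}) needs $O(N\log\log(3/\eps))$ iterations.
\item[(b)] Let $M\ge1$. With any shift rule $\rho\ge\theta_M^2=J_M^{-1/M}$, the number of iterations is at most $2N+N\log(3/\eps)/\log(M+1)$.
\end{itemize}
In both cases the output satisfies (\ref{accuracy}).
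\end{thm}

\begin{proof}
By Lemma \ref{LemT}, every finite initial part of the computation is an $\eps$-run without perturbations and with at most $N-1$ deletions.
Part (a) follows from Lemmas \ref{LemRho} and \ref{LemCount}.
In part (b) every shift has $\sum_iz_i^M\ge1$.
By (\ref{harmonic}) and (\ref{F1gain}), each nonterminal shift increases $F_1\in[0,NL]$ by at least $\log(M+1)$.
\end{proof}

\begin{rmk}
By (a), any existing safe shift acquires the doubly logarithmic bound in Algorithm \ref{AlgMain} when it is replaced by its maximum with $\rho_3$.
\end{rmk}

\section{Computational costs with other shifts}\label{Other}

We now show that Theorem \ref{ThUpper} is sharp.
All arithmetic in this section is exact.
The argument is that a trace rule must be safe for every spectrum with the same traces, which is also the point of view of \cite{Yamamoto17,AOSS18}.

\begin{lem}\label{LemHide}
Let $M$ be even and let $\rho$ be an $M$-trace rule.
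Suppose that $\xi_1>\dots>\xi_M$ are among $x_2,\dots,x_n$ and that $\xi_{2k-1}-\xi_{2k}\ge\delta x_1$ for $k=1,\dots,M/2$, where $\delta>0$.
Then
\[
 \mu_1-\rho\ge(\delta/4)^{M+1}\mu_1 .
\]
\end{lem}

\begin{proof}
Let $P(y)=(y-x_1)\prod_i(y-\xi_i)$ and $t_0=(\delta x_1/2)^{M+1}$.
At the midpoint of each interval $(\xi_{2k},\xi_{2k-1})$ we have $P\ge t_0$.
For $0<t<t_0$, the polynomial $P-t$ therefore has two roots in each of these intervals and one root $y>x_1$.
By Newton's identities, these $M+1$ roots have the same first $M$ power sums as the roots of $P$.
Substitute them for the roots of $P$ in the list $x_1,\dots,x_n$.
For all but finitely many $t$ the new numbers are distinct, so they are the reciprocal eigenvalues of a positive array.
The rule has the same value on that array, whence $\rho<1/y$ and $1-\rho/\mu_1>1-x_1/y$.

If $y\ge2x_1$, the claim follows because $\delta<1$.
Otherwise $t=P(y)\le(y-x_1)y^M$ gives $1-x_1/y\ge t/(2x_1)^{M+1}$.
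Let $t$ tend to $t_0$.
\end{proof}

\begin{thm}\label{ThLower}
There is an absolute constant $\kappa>0$ with the following property.
Let $M\ge1$, $N\ge2M+2$ and $0<\eps\le(10N)^{-4}$.
In each case below there is a positive array of order $N$ on which Algorithm \ref{AlgMain} takes at least the stated number of iterations.
\begin{itemize}
\item[(a)] $\kappa N\log(1/\eps)$, for every $M$-trace rule, if $M\le2$.
\item[(b)] $\kappa N\log(1/\eps)/\log(M+1)$, for the rule $\theta_M^2$.
\item[(c)] $\kappa N(1+\log\log(1/\eps)/\log M)$, for every $M$-trace rule, if $M\ge3$.
\end{itemize}
\end{thm}

\begin{proof}
Put $\tau=\eps^{1/4}\le1/(10N)$.
Let $\nu_j=\lceil j/2\rceil$ in (a) and (b), and $\nu_j=j$ in (c), for $j=0,\dots,N$.
Take an array with eigenvalues $\lambda_1<\dots<\lambda_N\le N$ such that $|\lambda_j-\nu_j|\le\eps$.
\emph{Stage $k$} consists of the iterations with $n=N-k$.

We always have $S\le N$.
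By the argument for (\ref{accuracy}), during stage $k$ the sum $S+\mu_i$ is within $(N^2+1)\eps\le\tau^2/2$ of $\nu_{k+i}$.
At the start of the stage, $S$ is within the same distance of $\nu_k$.
We only use stages with $\nu_{k+1}=\nu_k+1$, which start with $|\mu_1-1|\le\tau^2$.
As long as $\mu_1\ge\tau$, we have $\eps S\le\mu_1/2$, so the iteration does not deflate and
\begin{equation}\label{onestep}
 \mu_1'\ge\min\{\mu_1-\rho,\ \mu_1/2\}.
\end{equation}

For (a) and (b) use the even $k\le N-3$, of which there are at least $N/4$.
While $\mu_1\ge\tau$, we have
\[
 \mu_2\le(1+\tau)\mu_1,\qquad\mu_3-\mu_2\ge1-\tau^2,\qquad\mu_3\le2+2\tau^2 .
\]
Hence $(x_2-x_3)/x_1=\mu_1(\mu_3-\mu_2)/(\mu_2\mu_3)\ge2/5$.
A $1$-trace rule is also a $2$-trace rule.
So in (a), Lemma \ref{LemHide} and (\ref{onestep}) give $\mu_1'\ge10^{-3}\mu_1$.
In (b),
\[
 \theta_M^2\le2^{-1/M}\mu_2\le\Bigl(1-\frac1{2M}\Bigr)(1+\tau)\mu_1\le\Bigl(1-\frac1{4M}\Bigr)\mu_1,
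\]
so $\mu_1'\ge\mu_1/(4M)$.
In each of these stages $\mu_1$ must fall from at least $1-\tau^2$ to below $\eps^{1/4}$.
This proves (a) and (b).

For (c) use the stages with $n\ge M+2$, of which there are at least $N/2$.
In them $\mu_{i+1}-\mu_i\ge1/2$ and $\mu_{i+1}\le M+3$ for $i\le M+1$.
Apply Lemma \ref{LemHide} with the even one of $M$ and $M+1$, with $\xi_i=x_{i+1}$ and with $\delta=\mu_1/(2(M+3)^2)$.
Writing $A=8(M+3)^2$, we obtain
\[
 \mu_1'/A\ge(\mu_1/A)^{M+3}\qquad\text{while }\mu_1\ge\tau .
\]
So $\log(A/\mu_1)$ grows by a factor of at most $M+3$ in one such iteration.
It starts below $\log(2A)\le2(M+3)$ and must exceed $\frac14\log(1/\eps)$.
If this takes $r$ iterations, then $(M+3)^{r+3}\ge8(M+3)^{r+1}\ge\log(1/\eps)$.
The stage has at least
\[
 r+1\ge\max\Bigl\{1,\ \frac{\log\log(1/\eps)}{3\log(M+3)}\Bigr\}
\]
iterations, and (c) follows.
\end{proof}

The proof of (a) uses only arrays of order at least three.
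It therefore covers the Laguerre shift, however the case $n=2$, where that bound is exact, is handled.
Table \ref{TabCost} collects Theorems \ref{ThUpper} and \ref{ThLower}.

\begin{table}[ht]
\centering
\caption{Worst-case number of iterations of Algorithm \ref{AlgMain}, up to absolute constant factors, for $N\ge2M+2$ and $\eps\le(10N)^{-4}$}\label{TabCost}
\medskip
\begin{tabular}{l|l}
shift & iterations\\ \hline
best $M$-trace rule, $M=1,2$ & $N\log(1/\eps)$\\
generalized Newton shift $\theta_M^2$ & $N\log(1/\eps)/\log(M+1)$\\
best $M$-trace rule, $M\ge3$, and $\rho_M$ & $N(1+\log\log(1/\eps)/\log M)$
\end{tabular}
\end{table}

\begin{rmk}\label{RmkFirst}
The doubly logarithmic bound cannot hold for each singular value separately.
Fix an even $M$, let $N\ge M+1+\log_2(1/\eps)$, and take $\lambda_1=1$ and $\lambda_j=1+2^{j-N}$ for $j\ge2$.
While $\mu_1\ge2\eps$ in the first stage, there are $M$ eigenvalues in $(\mu_1,2\mu_1]$ with mutual distances at least $2^{-M}\mu_1$.
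Lemma \ref{LemHide} applies with $\delta=2^{-M-2}$, and (\ref{onestep}) holds because $S\le1$.
So every $M$-trace rule needs $\Omega(\log(1/\eps))$ iterations before the first deflation, with a constant depending on $M$.
\end{rmk}

The last result of this section concerns formulas which may use the whole array.

\begin{thm}\label{ThSF}
Fix $N\ge2$.
Suppose that on arrays of order $N$ a shift rule is given by a fixed expression, built from the $q_i$, the $e_i$ and positive constants by addition, multiplication, division and constant real powers.
Then there is $\kappa>0$, depending on the expression, such that for every $\eps\le1/4$ Algorithm \ref{AlgMain} takes at least $\kappa\log(1/\eps)$ iterations on some array of order $N$.
\end{thm}

\begin{proof}
Replace $q_1,q_2$ by $q_1\E^t,q_2\E^{-t}$, and let $g(t)$ be the logarithm of the value of a subexpression.
Then $g'$ and $g''$ are bounded uniformly over all positive arrays.
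Indeed, products, quotients and powers act linearly on logarithms, and for $g=\log(\E^{g_1}+\E^{g_2})$ we have, with some $\vartheta\in(0,1)$,
\[
 g'=\vartheta g_1'+(1-\vartheta)g_2',\qquad
 g''=\vartheta g_1''+(1-\vartheta)g_2''+\vartheta(1-\vartheta)(g_1'-g_2')^2 .
\]
Let $|g''|\le A$ for the whole expression, where $A>0$, and take $t=1/A$.
The diagonal of $B^\top B$ shows that $\rho<\mu_1\le\min\{q_1,q_2+e_1\}$ on every array.
Hence
\[
 2g(0)\le g(-t)+g(t)+At^2\le\log(q_1\E^{-t})+\log(q_2\E^{-t}+e_1)+t .
\]
We have $q_1,q_2\le\mu_N$, and $\sqrt{q_1e_1}$ is an entry of $B^\top B-\mu_1I$.
Therefore
\[
 \rho^2\le\E^{-1/A}q_1q_2+q_1e_1\le\E^{-1/A}\mu_N^2+(\mu_N-\mu_1)^2 .
\]
So there is $\delta\in(0,1/2]$ such that $\rho\le(1-\delta)\mu_1$ whenever $\mu_N-\mu_1\le\delta\mu_1$.
Take an input with $\lambda_1=1$ and $\lambda_N\le1+\delta\eps$.
Shifts preserve $\mu_N-\mu_1$.
While $\mu_1\ge2\eps$, no deflation occurs and $\mu_1'\ge\delta\mu_1$.
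This lasts for at least $\log(1/(2\eps))/\log(1/\delta)$ iterations.
\end{proof}

\section{An implementation of the three-trace shift in floating-point arithmetic}\label{Implementation}

The subtraction in $V$ cancels precisely when the shift is close to $\mu_1$.
We show that a safety margin makes this harmless.
We use the standard model: each of $+,-,\times,/$, the square root and the cube root has relative error at most $u\le1/16$, comparisons are exact, and no overflow or underflow occurs.
The input is an array of floating-point numbers.

Algorithm \ref{AlgShift} computes the shift with a margin $\gamma$.
Its loop is the case of three traces of the subtraction-free recurrence of \cite{YKY15}, normalized as in \cite{Yamashita14}.
In the notation of \cite{YKY15}, the variables $a$, $b$ and $g$ hold $h_i^{(1)}$, $h_i^{(2)}/2$ and $h_i^{(3)}/6$.
There is one loop, with one division per pass, and no work array.

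\begin{algorithm}
\caption{The shift (\ref{rho3}) with a safety margin $\gamma$}\label{AlgShift}
\begin{algorithmic}[1]
\STATE $a\gets1/q_1$, \ $b\gets0$, \ $g\gets0$
\STATE $\hat J_1\gets a$, \ $\hat J_2\gets a^2$, \ $\hat J_3\gets a^3$
\FOR{$i=2$ \TO $n$}
 \STATE $r\gets1/q_i$, \ $F\gets e_{i-1}r$
 \STATE $g\gets F\,(g+a(2b+a^2))$
 \STATE $b\gets F\,(b+a^2)$
 \STATE $a\gets Fa+r$
 \STATE $\hat J_1\gets\hat J_1+a$, \ $\hat J_2\gets\hat J_2+2b+a^2$, \ $\hat J_3\gets\hat J_3+3g+a(3b+a^2)$
\ENDFOR
\STATE $\hat c\gets\hat J_2/\hat J_1$, \ $W\gets(1+\gamma)\hat J_3-\hat c\hat J_2$
\RETURN $(1-\gamma)/\min\{\hat J_3^{1/3},\ \hat c+(W/\hat c)^{1/2},\ \hat c+W^{1/3}\}$
\end{algorithmic}
\end{algorithm}

We need the perturbation theorem of Demmel and Kahan \cite{DK90} in the following form.
If every entry of a nonnegative array of order $n$ is multiplied by a factor in $[\E^{-\delta},\E^{\delta}]$, then each ordered eigenvalue is multiplied by a factor in $[\E^{-(2n-1)\delta},\E^{(2n-1)\delta}]$.
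We call two arrays \emph{close} if they are related in this way with $\delta=4u$.
Passing to a close array is then a perturbation of size $8Nu$.
The next lemma checks that the mixed stability of dqds \cite{FP94} survives the maxima in (\ref{transform}).

\begin{lem}\label{LemMixed}
Let $(q,e)$ be positive, except that $q_n=0$ is allowed.
The computed value of $T_s(q,e)$ is close to the exact value of $T_s(\tilde q,\tilde e)$ for some $(\tilde q,\tilde e)$ close to $(q,e)$.
\end{lem}

\begin{proof}
With rounding factors $\alpha_i,\beta_i,\phi_i,\psi_i,\omega_i\in[1-u,1+u]$, the computed quantities satisfy $d_1=\omega_1\max\{q_1-s,0\}$ and
\begin{align*}
 &\hat q_i=\alpha_i(d_i+e_i),\qquad t_i=\beta_iq_{i+1}/\hat q_i,\qquad\hat e_i=\phi_ie_it_i,\\
 &d_{i+1}=\omega_{i+1}\max\{\psi_id_it_i-s,0\}.
\end{align*}
Put $\tilde q_1=q_1$, $\tilde q_{i+1}=q_{i+1}\beta_i\psi_i/\alpha_i$ and $\tilde e_i=e_i/\omega_i$.
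Substitution in (\ref{transform}) shows that the exact transform of $(\tilde q,\tilde e)$ has the auxiliary values $d_i/\omega_i$.
Its outputs are $\hat q_i/(\alpha_i\omega_i)$ and $\hat e_i\psi_i/\phi_i$ for $i<n$, and $\hat q_n/\omega_n$.
Each entry is changed by at most three rounding factors.
\end{proof}

\begin{thm}\label{ThFloat}
There are absolute constants $C_0,C,\kappa_0>0$ with the following property.
Assume the floating-point model above, $N\ge2$ and $N^2u\log\log(1/u)\le\kappa_0$.
Run Algorithm \ref{AlgMain} on a positive array of order $N$, with $\eps=u$ and with the shift of Algorithm \ref{AlgShift} for $\gamma=C_0Nu$.
Then it stops after at most $CN\log\log(1/u)$ iterations, and
\[
 |\hat\lambda_j-\lambda_j|\le CN^2u\log\log(1/u)\,\lambda_j,\qquad j=1,\dots,N .
\]
It uses $O(N^2\log\log(1/u))$ operations and $O(N)$ storage.
\end{thm}

\begin{proof}
We first choose $C_0$ large and then $\kappa_0$ small, so that in particular $\gamma\le1/50$.
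The constants in the $O$-terms do not depend on these choices.

\medskip\noindent\textit{The shift is safe.}
Consider one iteration, starting from a positive array.
Let $\mu_i,x_i,J_k,c,V$ be the exact quantities for an arbitrary array close to the stored one.
We shall apply the estimates to the array $(\tilde q,\tilde e)$ of Lemma \ref{LemMixed}.

The loop of Algorithm \ref{AlgShift} has no subtraction.
By induction, the relative errors of $a,b,g$ at index $i$ are bounded by those of $4i$, $8i$ and $12i$ rounding factors.
Together with the perturbation theorem this gives $\hat J_k=J_k(1+O(Nu))$ for $k=1,2,3$.
Since $J_2^2/J_1\le J_3$, the computed $W$ equals $V+\gamma J_3+O(Nu)J_3$.
For large $C_0$,
\[
 0<V\le W\le V+2\gamma J_3 .
\]
Let $X=\min\{J_3^{1/3},\,c+(W/c)^{1/2},\,c+W^{1/3}\}$, evaluated exactly.
As in Lemma \ref{LemRho}, $X>x_1$ and $X(X-c)^2\le2W$.
The returned shift is $\rho=(1-\gamma)(1+O(Nu))/X$.
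For large $C_0$ we obtain
\begin{equation}\label{safe}
 (1-2\gamma)/X\le\rho\le1/X<\mu_1 .
\end{equation}

\medskip\noindent\textit{The computation is a run.}
By Lemma \ref{LemCount} with $M=3$, there is an integer $K_0=O(N\log\log(1/u))$ which bounds the number of shifts and deletions of every $(u/2)$-run that satisfies its hypotheses.
Consider the first $K\le K_0+1$ iterations.
Let $S$ be the exact sum of the shifts accumulated so far.
The stored sum is $S(1+O(Ku))$, so the computed threshold in line 3 of Algorithm \ref{AlgMain} lies in $[uS/2,2uS]$.

By Lemmas \ref{LemT} and \ref{LemMixed}, an iteration that does not deflate acts on the eigenvalues as a perturbation, a shift with $s\ge uS/2$, and another perturbation.
In a deflating iteration $s\ge\mu_1$, so $s\le2uS$ by (\ref{safe}).
It acts as a perturbation, a deletion and three more perturbations.
In both cases the new array is positive.
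We thus have a $(u/2)$-run.
The sizes of its perturbations add up to at most $32NKu$, which is at most $1/3$ for small $\kappa_0$.

\medskip\noindent\textit{Every shift is efficient or heavy.}
Here $L=\log(6/u)$.
Let $\rho\le s<\mu_1$.
By (\ref{safe}), $s^3J_3\ge(1-2\gamma)^3\ge6/7$, and $0<1-cs\le1-c/X+2\gamma$.
Also $(1-c/X)^2\le2W/X^3\le\frac73Ws^3$.
Hence
\[
 (1-cs)^2\le\tfrac32(1-c/X)^2+12\gamma^2\le\tfrac72Ws^3+12\gamma^2\le\tfrac72Vs^3+8\gamma s^3J_3 .
\]
Suppose that $s$ is not efficient.
Then $Vs^3<(1-cs)^2/4$, and therefore
\[
 w_1^2\le(1-cs)^2\le64\gamma s^3J_3\le64\gamma\sum_i\log(1/w_i).
\]
If $s$ were not heavy either, we would have $w_1^2>\E^{-L/4}$, and so
\[
 (u/6)^{1/4}<8\gamma L\le8C_0\sqrt{\kappa_0u}\,\log(6/u).
\]
This is false for small $\kappa_0$, because $u^{1/4}\log(6/u)$ is bounded.

\medskip
Lemma \ref{LemCount} now gives $K\le K_0$, so the algorithm stops within $K_0$ iterations.
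For the accuracy, follow $S+\mu$ as in the proof of (\ref{accuracy}).
Shifts preserve it, the perturbations change its logarithm by at most $32NKu$ in total, and each deletion changes it by a relative amount of at most $2u$.
A discarded eigenvalue is at most $2uS$, and the stored sum has relative error $O(Ku)$.
The total relative error is $O(NKu)$.
\end{proof}

\section{Concluding Remarks}\label{Concl}

For safe shifts computed from traces, the worst-case dependence of Algorithm \ref{AlgMain} on the tolerance changes at the third trace.
Two traces cannot improve on the order of bisection.
Three traces give $O(N\log\log(3/\eps))$ iterations, and any larger fixed number gains only a constant factor.
The subtraction-free recurrence of \cite{YKY15} delivers the traces accurately enough for the bound to survive rounding.

The constants of Lemma \ref{LemCount} have not been optimized, and we report no timings.
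At $\eps=10^{-16}$ the better numerical guarantee for $\rho_3$ comes from Theorem \ref{ThUpper}(b), which gives fewer than $30N$ iterations in exact arithmetic.
The upper bounds use the deflation of Lemma \ref{LemT}, and we do not claim them for the classical test on $e_{n-1}$ alone.
Theorem \ref{ThLower} does not cover strategies that remember earlier traces, inspect individual entries, or try unsafe shifts.

\end{document}
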